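\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Bayesian Coresets:\\ The Memory Cost of Beating Greedy Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constructing a Bayesian coreset is a nonconvex problem: one must choose and weight $k$ of $n$ observations so that the posterior is preserved. We determine how well it can be solved without storing the data. For i.i.d.\ data, fixed $k$ and any fixed selection criterion, we prove that every algorithm with $n^{o(1)}$ passes and $n^{o(1)}$ memory is matched by a rule that reads $n^{1+o(1)}$ observations once and never revises a choice. We then find the exact error exponents for smooth, strongly log-concave models with a full-dimensional score in $\R^d$. Bounded KL divergence is possible with $d/3+O(1)$ points, but small-memory algorithms need $(1-e^{-1/2})d+O(1)$ points, and a one-pass greedy rule attains this size. On the standard Gaussian benchmark, approaching the global minimum of the coreset objective in few passes requires $n^{1-o(1)}$ memory. The lower bounds are unconditional and allow unlimited computation.
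\end{abstract}

\section{Introduction}

A Bayesian coreset replaces a large dataset by a few weighted observations with nearly the same posterior \citep{huggins}. Choosing them is a combinatorial problem. Early methods relax it or solve it greedily \citep{giga,hilbert,svi}. \citet{zhang} instead attack the sparsity constraint directly with iterative hard thresholding (IHT). They prove convergence to the global optimum under a restricted isometry condition, and they conjecture that greedy methods lose accuracy because they cannot undo earlier selections.

This raises two questions. How much better than greedy selection is the global optimum? How much of the difference can a scalable algorithm recover? All the methods above sweep through the data repeatedly and keep a small working state, so we study the class of \emph{all} algorithms of this form. We find that the optimum can be better by a power of $n$, and that no algorithm in the class recovers any part of that power.

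The answer is easiest to state for the mean of a $d$-dimensional Gaussian. For fixed $k\le d$ and $n\to\infty$, the reverse KL divergence is $n^{1-2\gamma+o(1)}$, with $\gamma$ as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & exponent $\gamma$ & size needed for bounded KL\\
\midrule
IHT & $0$ & more than $d$\\
best small-memory algorithm & $\frac1d+\frac1{d-1}+\dots+\frac1{d-k+1}$ & $(1-e^{-1/2})d+O(1)$\\
global optimum & $\frac{k}{d-k+1}$ & $d/3+O(1)$\\
\bottomrule
\end{tabular}
\end{center}
The middle row is the main result.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove a non-asymptotic, model-free theorem on the points that a multi-pass algorithm can select (Theorem~\ref{thm:order}). It implies that small-memory algorithms gain essentially nothing from revising their choices (Theorem~\ref{thm:univ}).
\item We give a memory--accuracy lower bound for Bayesian coresets, and a one-pass algorithm with $O(\log n)$ bits that has the optimal small-memory exponent (Theorem~\ref{thm:main}).
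\item For the objective of \citet{zhang} on their Gaussian benchmark, we show that the global optimum requires nearly linear memory (Corollary~\ref{cor:mem}). The gap in KL divergence persists when the dimension grows as $n^{o(1)}$ (Theorem~\ref{thm:grow}).
\end{itemize}

\section{Problem Formulation}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$ on a standard Borel space $\gX$. The log-likelihoods are $\gL_i(\theta)=\ell(\theta;X_i)$ for $\theta\in\R^d$, and the prior is $\pi_0=\mathcal N(0,I)$. Weights $w\in\R^n_+$ define $\pi_w\propto\pi_0\exp(\sum_iw_i\gL_i)$, and the full posterior is $\pi=\pi_{\mathbf 1}$.

\medskip\noindent\textbf{The coreset problem.} The objective of \citet{zhang}, with the ideal weighting distribution $\pi$, is $f(w)=\Var_{\theta\sim\pi}\big(\sum_i(1-w_i)\gL_i(\theta)\big)$. We measure a support $T\subseteq[n]$ of size $k$ by
\[
K(T)=\inf_{w\ge0,\ \supp w\subseteq T}\KL(\pi_w\|\pi),\qquad F(T)=\inf_{w\ge0,\ \supp w\subseteq T}f(w).
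\]
Our lower bounds therefore hold even if the best weights are supplied for free.

\medskip\noindent\textbf{The computational model.} A \emph{$(p,s)$-algorithm} reads $X_1,\dots,X_n$ in order $p$ times and holds one of $2^s$ states between observations. Its updates are arbitrary measurable functions of the state and the current observation. They may also depend on $n$, $P$, the pass, the position and an unlimited random seed. The final state and the seed determine $T$. We call a sequence of such algorithms \emph{small-memory} if $p,s\le n^{o(1)}$.

An iteration of Frank--Wolfe, GIGA, SparseVI or IHT needs only sums over the data and the $O(k)$ largest values of a score. These methods are thus small-memory whenever $d$, $k$, the number of iterations, the number of Monte Carlo samples and the word length are $n^{o(1)}$.

\medskip\noindent\textbf{Notation.} Except in Theorem~\ref{thm:grow}, limits are taken as $n\to\infty$ with $d$, $k$ and the model fixed, and constants $c,C>0$ may depend on these. We write $o_P$ and $O_P$ for orders in probability, and ``w.h.p.'' for ``with probability tending to one.'' For $1\le k\le d$ and $\sigma\in[0,1]$, put $D_l=d-l+1$ and
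\[
\gamma_0=\sum_{l=1}^k\frac1{D_l},\qquad \gamma_1=\frac{k}{D_k},\qquad \gamma_\sigma=(1-\sigma)\gamma_0+\sigma\gamma_1 .
\]
Note that $\gamma_0<\gamma_1$ when $k\ge2$.

\section{Our Approach}

We first describe what any $(p,s)$-algorithm can select, then give a greedy rule, and finally show that the two meet. All proofs are in the appendix.

\subsection{Ordering the Output of a Multi-Pass Algorithm}

An algorithm may sketch the data, swap points and postpone its decisions. Even so, its output can be ordered so that, at every cut, the later points behave like fresh samples given the earlier ones.

\begin{theorem}\label{thm:order}
Let $\delta\in(0,1)$, $m=2ps+k+\lceil\log_2(pn/\delta)\rceil$ and $M=(p+1)m$. For every $P$ and every $(p,s)$-algorithm, there are a data-dependent ordering $Y=(Y_1,\dots,Y_k)$ of the selected observations and an event $\mathcal E$ of probability at least $1-\delta$ with the following property. If $0\le a<k$ and a measurable set $E\subseteq\gX^k$ satisfies
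\[
P^{k-a}\{z:(y,z)\in E\}\le\eta\quad\text{for all }y\in\gX^a,
\]
then
\[
\Pr(Y\in E,\ \mathcal E)\le k!\,M^a(16n)^{k-a}\eta .
\]
\end{theorem}

A union bound would give $n^k\eta$. The theorem replaces $n$ by roughly $p^2s$ for each of the first $a$ points, and one ordering serves every $a$.

\begin{theorem}\label{thm:univ}
Let $G\subseteq\gX^k$ be measurable and invariant under permutations. Suppose that a $(p,s)$-algorithm selects a tuple in $G$ with probability at least $\varepsilon$. Define $M$ with $\delta=2^{-k-1}\varepsilon$, and let
\[
\eta=\frac{\varepsilon}{2^{k+5}\,k!\,M^{k-1}\,n}.
\]
Then there are acceptance sets $A_j(y_1,\dots,y_{j-1})\subseteq\gX$, each of probability at least $\eta$ after any accepted history, such that every sequence with $y_j\in A_j(y_1,\dots,y_{j-1})$ for all $j\le k$ lies in $G$.
\end{theorem}

The rule that keeps the first observation in $A_1$, the next one in $A_2(y_1)$, and so on, reaches $G$ after at most $k/\eta$ observations in expectation. For fixed $k,\varepsilon$ and a small-memory algorithm, this is $n^{1+o(1)}$. The set $G$ can encode any model and any loss against a fixed target. A posterior is a data-dependent target, and the results below account for that dependence.

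\subsection{Irrevocable Greedy Selection}

We compute exact exponents for the following models.

\begin{assumption}\label{as:model}
There are $\theta^*\in\R^d$ and constants $\alpha,\beta,r_0,c_0>0$ such that:
\begin{enumerate}
\item[(i)] $\ell(\cdot\,;x)$ is $C^2$ and $\alpha I\preceq-\nabla^2\ell(\theta;x)\preceq\beta I$ for all $\theta,x$;
\item[(ii)] the score $\xi=\nabla\ell(\theta^*;X)$ has mean zero, a bounded density and moments of all orders;
\item[(iii)] for $\|\theta-\theta^*\|\le r_0$, the law of $\nabla\ell(\theta;X)$ dominates $c_0$ times Lebesgue measure on $B(0,r_0)$.
\end{enumerate}
\end{assumption}

This covers every location model $\ell(\theta;x)=-\psi(x-\theta)$ with $\psi$ smooth and strongly convex, provided $P$ has a bounded, positive, continuous density and all moments. The model may be misspecified.

Algorithm~\ref{alg} drives a weighted sum of scores towards zero. Each stage waits for a score that points almost exactly against the residual, after the directions already available have been projected out. The projection saves one dimension per stage, which produces the harmonic sum $\gamma_0$.

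\begin{algorithm}[ht]
\caption{Irrevocable greedy selection}\label{alg}
\begin{algorithmic}[1]
\STATE Starting from $0$, run $\theta\leftarrow\theta+\frac{2}{\alpha(t+t_0)}\nabla\ell(\theta;X_t)$ for $t\le n/2$, with $t_0=4\beta^2/\alpha^2$. Call the result $\hat\theta$.
\STATE Represent each of the $N$ remaining observations by $y=\nabla\ell(\hat\theta;X)$.
\STATE Round each arriving $y$ to the grid $N^{-d-1}\mathbb Z^d$. Put $b_l=(N^{-1}\log^2N)^{1/D_l}$.
\STATE Keep the first $y$ with $\|y\|\le b_1$ as $y_1$.
\FOR{$l=2,\dots,k$}
\STATE Let $V=\spn(y_2,\dots,y_{l-1})$ and let $v$ be the projection of $y_1$ onto $V^\perp$. If $v=0$, leave the loop. Otherwise put $e=-v/\|v\|$.
\STATE Keep the next $y$ with $\|y\|\le r_0$, $\langle y,e\rangle\ge r_0/2$ and $\dist(y,V+\R e)\le b_l$ as $y_l$.
\ENDFOR
\STATE Minimize $\|\sum_lu_ly_l\|$ subject to $u_1=1$. Return the kept points with weights $nu_l/\sum_ju_j$.
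\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis of the Approximation Error}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:model} holds and $1\le k\le d$.
\begin{enumerate}
\item[(a)] Every sequence of $(p,s)$-algorithms with $p^2s\le n^{\sigma+o(1)}$ satisfies
\[
1+K(T)\ge n^{1-2\gamma_\sigma-o_P(1)} .
\]
If $\gamma_\sigma<1/2$, the forward divergence $\KL(\pi\|\pi_w)$ also tends to infinity in probability, uniformly over weights supported on $T$.
\item[(b)] Algorithm~\ref{alg} uses one pass and $O(\log n)$ bits. W.h.p.\ it returns nonnegative weights, and both divergences are at most $n^{1-2\gamma_0+o(1)}+O_P(1)$.
\item[(c)] There is a $k$-point coreset with both divergences at most $n^{1-2\gamma_1+o(1)}+O_P(1)$. Conversely, the conclusions of (a) hold with $\sigma=1$ for all supports simultaneously.
\end{enumerate}
\end{theorem}

Solving $\gamma_0=1/2$ and $\gamma_1=1/2$ for $k$ gives the two thresholds.

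\begin{corollary}
Under Assumption~\ref{as:model}, the smallest coreset size at which a small-memory algorithm can keep either KL divergence bounded in probability is $(1-e^{-1/2})d+O(1)$. Without a memory restriction it is $d/3+O(1)$.
\end{corollary}

\section{Related Work}

The general upper bounds of \citet{naik} and \citet{campbell24} give coresets of logarithmic or polylogarithmic size by optimizing weights on a subsample. \citet{chen} treat the Gaussian location model. The closest lower bounds are those of \citet{campbell24}. One concerns importance sampling. Another applies to all coresets of size $k<d$ under an inverse-moment condition on the scores. For Gaussian data that condition holds at size $k$ exactly when $k<(d+1)/3$, so the necessity of about $d/3$ points is implicit in his work. These results do not separate what exists from what general scalable algorithms can find.

Worst-case hardness of sparse regression is known under complexity assumptions \citep{natarajan,lin}. For random optimization problems, the overlap gap property rules out stable algorithms \citep{gamarnik}. We require neither stability nor a complexity assumption.

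Multi-pass memory lower bounds for i.i.d.\ streams are known for collisions, needles and other planted structures \citep{dinur,lovett,braverman,garg}. Those are detection problems. Here nothing is planted, many good tuples may exist, and the task is to find one. The ratio in equation~(\ref{eq:rho}) is a pointwise relative of the information measure of \citet{braverman}. Watching for the first time a coordinate becomes far from uniform is familiar from query-to-communication lifting \citep{goos}. Our new step is to time each selected point relative to the \emph{next} selected point in the stream. This gives a single ordering and a short description of each of its prefixes.

Algorithm~\ref{alg} is a threshold version of orthogonal least squares \citep{ols}. Selection by angle also appears in GIGA \citep{giga} and in \citet{cosentino}.

\section{Synthetic Gaussian Posterior Inference}

We now take $X_i\sim\mathcal N(\theta^*,I)$ and $\ell(\theta;x)=-\|x-\theta\|^2/2$, the first benchmark of \citet{zhang}. Here the exponents can be followed into the range where the error vanishes. The empty coreset has $f(0)=d/2+o_P(1)$.

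\begin{theorem}\label{thm:gauss}
Let $1\le k\le d$ in the Gaussian model.
\begin{enumerate}
\item[(a)] If $p^2s\le n^{\sigma+o(1)}$, then $K(T)\ge n^{1-2\gamma_\sigma-o_P(1)}$. The same bound holds for $F(T)$ if $\gamma_\sigma\ge1/2$. If $\gamma_\sigma<1/2$, then $F(T)/f(0)\to1$ in probability.
\item[(b)] A two-pass algorithm with $O(\log n)$ bits attains $K(T),F(T)\le n^{1-2\gamma_0+o(1)}$ w.h.p.
\item[(c)] W.h.p.\ some support has $K(T),F(T)\le n^{1-2\gamma_1+o(1)}$.
\item[(d)] Run any of the three IHT algorithms of \citet{zhang} from $w=0$, in exact arithmetic and with ties broken by index. For any weighting distribution, Monte Carlo projection and number of iterations, $K(T)\ge n^{1-o_P(1)}$ and $F(T)/f(0)\to1$ in probability.
\end{enumerate}
\end{theorem}

Comparing (a) with (c) gives the memory cost of the global optimum.

\begin{corollary}\label{cor:mem}
Let $k\ge2$ and $(d+1)/3<k\le d$. Any algorithm that w.h.p.\ minimizes $f$ over nonnegative $k$-sparse vectors to within a factor $n^{o(1)}$ has $p^2s\ge n^{1-o(1)}$.
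\end{corollary}

For example, let $d=200$. With $68$ points the minimum of $f$ tends to zero, yet every algorithm with $p^2s\le n^{0.88}$ is asymptotically no better than the empty coreset. Small-memory algorithms first succeed with $79$ points, and IHT still fails with $200$. These are large-$n$ statements. They do not conflict with the experiments of \citet{zhang}, where $n=3d$.

The gap does not require $n$ to be exponential in $d$.

\begin{theorem}\label{thm:grow}
In the Gaussian model let $d\to\infty$, with $d,\|\theta^*\|\le n^{o(1)}$ and $k/d\to\kappa\in(0,1)$, so that $\gamma_0\to\log\frac1{1-\kappa}$ and $\gamma_1\to\frac\kappa{1-\kappa}$. If $p^2s\le n^{\sigma+o(1)}$, then $1+K(T)\ge n^{1-2\gamma_\sigma-o_P(1)}$. Moreover,
\[
1+K(T)\le n^{\max\{0,\,1-2\gamma\}+o_P(1)}
\]
holds with $\gamma=\gamma_0$ for a one-pass small-memory algorithm, and with $\gamma=\gamma_1$ for the best support.
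\end{theorem}

\section{Conclusion}

Greedy selection can fall short of the best Bayesian coreset by a power of $n$, and every small-memory algorithm shares this shortfall. Three questions remain. We have shown that $\gamma_\sigma$ is the true exponent for small memory and for unrestricted memory, but we do not know the true exponent in between. Theorems~\ref{thm:order} and~\ref{thm:univ} apply to logistic and Poisson regression, but those models violate Assumption~\ref{as:model}, and we have not computed their exponents. Finally, our model reads the data sequentially, and algorithms that make polynomially many random accesses would need a different argument.

\begin{thebibliography}{99}\small
\bibitem[Bakry and \'Emery(1985)]{bakry} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
\bibitem[Braverman et~al.(2024)]{braverman} M.~Braverman, S.~Garg, Q.~Li, S.~Wang, D.~Woodruff and J.~Zhang. A new information complexity measure for multi-pass streaming with applications. \emph{STOC}, 2024.
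\bibitem[Campbell(2024)]{campbell24} T.~Campbell. General bounds on the quality of Bayesian coresets. \emph{NeurIPS}, 2024.
\bibitem[Campbell and Beronov(2019)]{svi} T.~Campbell and B.~Beronov. Sparse variational inference: Bayesian coresets from scratch. \emph{NeurIPS}, 2019.
\bibitem[Campbell and Broderick(2018)]{giga} T.~Campbell and T.~Broderick. Bayesian coreset construction via greedy iterative geodesic ascent. \emph{ICML}, 2018.
\bibitem[Campbell and Broderick(2019)]{hilbert} T.~Campbell and T.~Broderick. Automated scalable Bayesian inference via Hilbert coresets. \emph{JMLR}, 2019.
\bibitem[Chen et~al.(2022)]{chen} N.~Chen, Z.~Xu and T.~Campbell. Bayesian inference via sparse Hamiltonian flows. \emph{NeurIPS}, 2022.
\bibitem[Chen et~al.(1989)]{ols} S.~Chen, S.~Billings and W.~Luo. Orthogonal least squares methods and their application to non-linear system identification. \emph{Int.\ J.\ Control}, 1989.
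\bibitem[Cosentino et~al.(2020)]{cosentino} F.~Cosentino, H.~Oberhauser and A.~Abate. A randomized algorithm to reduce the support of discrete measures. \emph{NeurIPS}, 2020.
\bibitem[Dinur(2020)]{dinur} I.~Dinur. On the streaming indistinguishability of a random permutation and a random function. \emph{EUROCRYPT}, 2020.
\bibitem[Gamarnik(2021)]{gamarnik} D.~Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. \emph{PNAS}, 2021.
\bibitem[Garg et~al.(2026)]{garg} S.~Garg, J.~Hastings, C.~Pabbaraju and V.~Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
\bibitem[G\"o\"os et~al.(2017)]{goos} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem[Haussler and Welzl(1987)]{hw} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput.\ Geom.}, 1987.
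\bibitem[Huggins et~al.(2016)]{huggins} J.~Huggins, T.~Campbell and T.~Broderick. Coresets for scalable Bayesian logistic regression. \emph{NeurIPS}, 2016.
\bibitem[Lin et~al.(2026)]{lin} H.~Lin, V.~Mirrokni and D.~Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem[Lovett and Zhang(2023)]{lovett} S.~Lovett and J.~Zhang. Streaming lower bounds and asymmetric set-disjointness. \emph{FOCS}, 2023.
\bibitem[Naik et~al.(2022)]{naik} C.~Naik, J.~Rousseau and T.~Campbell. Fast Bayesian coresets via subsampling and quasi-Newton refinement. \emph{NeurIPS}, 2022.
\bibitem[Natarajan(1995)]{natarajan} B.~Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J.\ Comput.}, 1995.
\bibitem[Otto and Villani(2000)]{otto} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J.\ Funct.\ Anal.}, 2000.
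\bibitem[Zhang et~al.(2021)]{zhang} J.~Y.~Zhang, R.~Khanna, A.~Kyrillidis and O.~Koyejo. Bayesian coresets: revisiting the nonconvex optimization perspective. \emph{AISTATS}, 2021. arXiv:2007.00715.
\end{thebibliography}

\appendix
\section*{Appendix}
Section~\ref{sec:lemmas} states the supporting lemmas. Section~\ref{sec:proofs} proves them and then the theorems.

\section{Theoretical Analysis}\label{sec:lemmas}

\textbf{What the memory retains.} Fix the seed of a $(p,s)$-algorithm. Let $S_{t,i}$ be its state after position $i$ of pass $t$, with $S_{t,0}$ the state at the start of that pass. For $0\le t\le p$, put $U^t_i=(S_{1,i},\dots,S_{t,i})$. Then $U^t_i=\Phi^t_i(U^t_{i-1},X_i)$ for deterministic maps $\Phi^t_i$. Let $q^t_{i,c}(u,v)$ be the probability that $\Phi^t_{i+1},\dots,\Phi^t_c$ carry $u$ to $v$ when fed fresh i.i.d.\ observations. For $1\le i\le c\le n$, define
\begin{equation}\label{eq:rho}
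\rho^t_{i,c}=\frac{q^t_{i,c}(U^t_i,U^t_c)}{q^t_{i-1,c}(U^t_{i-1},U^t_c)},\qquad \Lambda^t_c=\{i\le c:\rho^t_{i,c}>16\}.
\end{equation}
The list $\Lambda^t_c$ contains the observations that have noticeably influenced the states at position $c$ during the first $t$ passes. For $t=0$ all ratios equal one.

\begin{lemma}\label{lem:list}
With $m$ as in Theorem~\ref{thm:order}, the event $\mathcal E$ that $|\Lambda^t_c|\le m$ for all $t\le p$ and $c\le n$ has probability at least $1-\delta$.
\end{lemma}

\noindent\textbf{The geometric problem.} For vectors $\xi_i=\xi(X_i)\in\R^d$, write $r(T)=\dist(0,\conv\{\xi_i:i\in T\})$.

\begin{lemma}\label{lem:low}
Let $\xi$ have a bounded density and all moments, and let $p^2s\le n^{\sigma+o(1)}$. For each $\varepsilon>0$ there is $c>0$ such that $\Pr(r(T)\le n^{-\gamma_\sigma-\varepsilon})\le n^{-c}$ for large $n$. This holds uniformly over $\xi$ and the algorithm, given the bounds on the density, the moments and $p^2s$. With $\sigma=1$ it also holds for $\min_{|T|=k}r(T)$.
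\end{lemma}

\begin{lemma}\label{lem:up}
Take $N$ i.i.d.\ vectors whose law dominates $c_0$ times Lebesgue measure on $B(0,r_0)$.
\begin{enumerate}
\item[(a)] W.h.p., uniformly over such laws, lines 3--9 of Algorithm~\ref{alg} find a convex combination of at most $k$ of them with norm at most $N^{-\gamma_0+o(1)}$.
\item[(b)] If the law has a bounded density, then w.h.p.\ some $k$ of them have a convex combination with norm at most $N^{-\gamma_1+o(1)}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{From geometry to posteriors.} From here on, $\xi_i=\nabla\gL_i(\theta^*)$ and $W=\sum_iw_i$.

\begin{lemma}\label{lem:kl}
Under Assumption~\ref{as:model} there is a random variable $\Xi=O_P(1)$ such that, for all $T$ and all $w\ge0$ supported on $T$,
\[
n\min\{r(T)^2,1\}\le\min\big\{C\KL(\pi_w\|\pi)+\Xi,\ \ \Xi\,e^{3\KL(\pi\|\pi_w)}\big\}.
\]
If $W=n$, both divergences are at most $C\|\sum_iw_i\xi_i\|^2/n+\Xi$.
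\end{lemma}

For vanishing errors the relevant target is the sample mean $\bar X$, which depends on all the data. Put $\bar r(T)=\dist(\bar X,\conv\{X_i:i\in T\})$.

\begin{lemma}\label{lem:mean}
In the Gaussian model, $p^2s\le n^{\sigma+o(1)}$ implies $\bar r(T)\ge n^{-\gamma_\sigma-o_P(1)}$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

We use one identity repeatedly. For $y_1,\dots,y_k\in\R^d$, let $h_l=\dist(y_l,\spn(y_1,\dots,y_{l-1}))$. Computing the volume of the parallelepiped they span in two ways gives
\begin{equation}\label{eq:vol}
\prod_{l=1}^kh_l=\dist(0,\aff(y_1,\dots,y_k))\cdot\mathrm{vol}_{k-1}(y_2-y_1,\dots,y_k-y_1).
\end{equation}
In particular, if all $\|y_l\|\le R$, then $\dist(0,\conv(y_1,\dots,y_k))\ge(2R)^{1-k}\prod_lh_l$.

\subsection{Proof of Lemma~\ref{lem:list}}

Fix $t,c$ and state vectors $u,v$. Put $V_0=u$ and $V_i=\Phi^t_i(V_{i-1},X_i)$. The sequence $q_i=q^t_{i,c}(V_i,v)=\Pr(V_c=v\mid X_1,\dots,X_i)$ is a martingale. Let $\rho_i=q_i/q_{i-1}$, with $\rho_i=1$ if $q_{i-1}=0$. Each $\rho_i$ has conditional mean one, so $Z=\prod_{i\le c}(1+\rho_i)/2$ has mean one.

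On $\{V_c=v\}$, almost surely all $q_i$ are positive and $\prod_i\rho_i=1/q_0\ge1$. We always have $(1+\rho)/2\ge\sqrt\rho$, and $(1+\rho)/2\ge2\sqrt\rho$ when $\rho>16$. Hence $Z\ge2^{\#\{i:\rho_i>16\}}$ on this event. By Markov's inequality,
\[
\Pr\big(V_c=v,\ \#\{i:\rho_i>16\}>m\big)\le2^{-m}.
\]
When $(u,v)=(U^t_0,U^t_c)$, the $\rho_i$ are the ratios in (\ref{eq:rho}), which are therefore well defined almost surely. A union bound over at most $pn2^{2ps}$ choices of $(t,c,u,v)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

It suffices to treat a fixed seed. The idea is to describe the early points by their ranks in short lists, and to stop the algorithm before the late points have entered their lists.

\medskip\noindent\emph{The ordering.} Let $I_1<\dots<I_k$ be the selected indices. Add final lists $\Lambda^{p+1}_c=T\cap[c]$, which have size at most $k\le m$. Put $c_j=I_{j+1}-1$ for $j<k$ and $c_k=n$, and define
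\[
\tau_j=\min\{t\in[p+1]:I_j\in\Lambda^t_{c_j}\}.
\]
Sort the pairs $(\tau_j,j)$ lexicographically and let $Y$ list the $X_{I_j}$ in this order. Let $\mathcal E$ be the event of Lemma~\ref{lem:list}. The case $a=0$ is a union bound over index tuples, so let $a\ge1$. Call the first $a$ values of $j$ in the order \emph{early} and the others \emph{late}.

\medskip\noindent\emph{Labels.} The label of an outcome records:
\begin{itemize}
\item the order;
\item for each early $j$, the time $\tau_j$ and the rank of $I_j$ in $\Lambda^{\tau_j}_{c_j}$, counted from the largest index;
\item for each late $j$, the index $I_j$.
\end{itemize}
At most $k!\,M^an^{k-a}$ labels occur on $\mathcal E$. It is enough to show, for each of them, that
\begin{equation}\label{eq:label}
\Pr(\text{this label occurs and }Y\in E)\le16^{k-a}\eta .
\end{equation}

Fix such a label. Consider a deterministic tuple $\mathbf i=(i_1<\dots<i_k)$ whose late entries are those of the label, and define $c_j$ from $\mathbf i$ as above. Let $A_{\mathbf i}$ be the event that, for every early $j$, the index $i_j$ lies in $\Lambda^{\tau_j}_{c_j}$ with the prescribed rank. This event does not require the algorithm to output $\mathbf i$.

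The events $A_{\mathbf i}$ are disjoint. Indeed, going from $j=k$ down to $j=1$, each $i_j$ is either prescribed by the label or determined by its rank and by $c_j$, which is already known. Therefore
\begin{equation}\label{eq:disj}
\sum_{\mathbf i}\Pr(A_{\mathbf i})\le1 .
\end{equation}

\noindent\emph{Stopping the algorithm.} Now fix $\mathbf i$ as well. Let $(\tau^\circ,j^\circ)$ be the last early pair. Stop the algorithm just after position $c_{j^\circ}$ of pass $\tau^\circ$, or at the end of its run if $\tau^\circ=p+1$. For late $j$, call the interval $[i_j,c_j]$ a \emph{window}, and put
\[
t_j=\tau^\circ\ \text{ if }j<j^\circ,\qquad t_j=\tau^\circ-1\ \text{ if }j>j^\circ .
\]
Whenever the label occurs, the lexicographic order gives $t_j<\tau_j\le p+1$ for every late $j$. The windows are disjoint, and window $j$ has been read exactly $t_j$ times when the algorithm stops.

Let $\mathcal G$ be generated by the observations outside the windows and by the states with which the stopped algorithm entered and left each window. Then $\mathcal G$ determines every state reached outside the windows up to the stop.

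We claim that $A_{\mathbf i}\in\mathcal G$. For early $j$ with $\tau_j\le p$, the membership and rank of $i_j$ depend only on $U^{\tau_j}_i$ for $i_j-1\le i\le c_j$, because ranks are counted from the right. The interval $[i_j,c_j]$ meets no window, and these states are reached by the stop because $(\tau_j,j)\le(\tau^\circ,j^\circ)$. If $\tau_j=p+1$, the run is complete and $\mathcal G$ determines $T$. This proves the claim. The early observations $X_{i_j}$ are also $\mathcal G$-measurable.

\medskip\noindent\emph{The late points are nearly fresh.} Fix the outside observations and a collection of entry and exit states consistent with them. By induction along the run, the algorithm produces this collection if and only if each window separately carries its prescribed entry states to its prescribed exit states. This is a product condition. So, given $\mathcal G$, the windows are independent, and window $j$ consists of i.i.d.\ observations conditioned to carry $U^{t_j}_{i_j-1}$ to $U^{t_j}_{c_j}$.

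By Bayes' rule, the first observation $X_{i_j}$ of window $j$ has conditional density
\[
x\mapsto\frac{q^{t_j}_{i_j,c_j}\big(\Phi^{t_j}_{i_j}(U^{t_j}_{i_j-1},x),\,U^{t_j}_{c_j}\big)}{q^{t_j}_{i_j-1,c_j}\big(U^{t_j}_{i_j-1},\,U^{t_j}_{c_j}\big)}
\]
with respect to $P$. Its value at $X_{i_j}$ is $\rho^{t_j}_{i_j,c_j}$. If the output is $\mathbf i$ and the label occurs, then $A_{\mathbf i}$ holds, and this value is at most $16$ because $t_j<\tau_j$. Integrate the product density over the part of the section of $E$ on which every factor is at most $16$. This gives
\[
\Pr(\text{output }\mathbf i,\text{ this label},\ Y\in E)\le16^{k-a}\eta\,\Pr(A_{\mathbf i}).
\]
Summing over $\mathbf i$ and using (\ref{eq:disj}) proves (\ref{eq:label}). \qed

\subsection{Proof of Theorem~\ref{thm:univ}}

Put $G_k=G$ and, for $j=k,\dots,1$,
\[
A_j(y)=\{z:(y,z)\in G_j\},\qquad G_{j-1}=\{y\in\gX^{j-1}:P(A_j(y))\ge\eta\}.
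\]
Each $G_j$ is measurable and symmetric. If $G_0$ contains the empty tuple, these acceptance sets have the required properties. Suppose that it does not.

Let $E_j$ consist of the tuples in $G_j$ that have no subtuple of length $j-1$ in $G_{j-1}$. This set is symmetric, and each of its one-coordinate sections has probability less than $\eta$. Every tuple in $G$ has a subtuple in some $E_j$ with $j\ge1$: take a shortest subtuple that lies in the $G_j$ of its length.

For each nonempty $J\subseteq[k]$, the algorithm that reports only $(I_j)_{j\in J}$ is a $(p,s)$-algorithm. By Theorem~\ref{thm:order} with $a=|J|-1$, it lands in $E_{|J|}$ with probability at most $\delta+16k!M^{k-1}n\eta=2^{-k}\varepsilon$. There are fewer than $2^k$ sets $J$, so the original algorithm reaches $G$ with probability less than $\varepsilon$. This is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:low}}

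Fix $\zeta\in(0,1/2)$, and put $R=n^\zeta$ and $\delta=1/n$. For large $n$ we have $M\le n^{\sigma+\zeta}$, and $\max_i\|\xi_i\|\le R$ with probability at least $1-1/n$. For an ordered tuple $y_1,\dots,y_k$ in $B(0,R)$, define $e_l=D_l\log(R/h_l)\ge0$.

Given $y_1,\dots,y_{l-1}$, the set of $y_l\in B(0,R)$ with $e_l\ge t$ has volume at most $(2R)^de^{-t}$. For a fresh copy $y_l$ of $\xi$, it follows that
\[
\E\big[\mathbf 1\{\|y_l\|\le R\}\exp((1-\zeta)e_l)\big]\le CR^d/\zeta .
\]
Let $C_1=2(dk+2k+1)$, and let $E_a$ be the set of tuples of observations whose vectors lie in $B(0,R)$ and violate
\begin{equation}\label{eq:suffix}
\sum_{l>a}e_l\le(k-a+a\sigma+C_1\zeta)\log n .
\end{equation}
By Markov's inequality, the sections of $E_a$ with the first $a$ points fixed have probability at most $(CR^d/\zeta)^{k-a}n^{-(1-\zeta)(k-a+a\sigma+C_1\zeta)}$. Theorem~\ref{thm:order} then gives $\Pr(Y\in E_a,\mathcal E)=O(n^{-\zeta})$. So, outside probability $O(n^{-\zeta})$, the ordered output satisfies (\ref{eq:suffix}) for every $a<k$.

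The numbers $1/D_l$ increase with $l$, and $k-a+a\sigma=(1-\sigma)(k-a)+\sigma k$. Reading $1/D_0$ as zero, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{l=1}^k\frac{e_l}{D_l}=\sum_{a=0}^{k-1}\Big(\frac1{D_{a+1}}-\frac1{D_a}\Big)\sum_{l>a}e_l\le\Big(\gamma_\sigma+\frac{C_1\zeta}{D_k}\Big)\log n .
\end{equation}
Thus $\prod_lh_l\ge R^kn^{-\gamma_\sigma-C_1\zeta}$, and (\ref{eq:vol}) yields $r(T)\ge2^{1-k}n^{-\gamma_\sigma-C_1\zeta}$. Choose $\zeta<\varepsilon/C_1$.

For the last assertion, a union bound proves (\ref{eq:suffix}) with $a=0$ for all tuples of distinct observations. Since $e_l\ge0$, this implies (\ref{eq:suffix}) for every $a$ when $\sigma=1$. \qed

\subsection{Proof of Lemma~\ref{lem:up}}

(a) The grid is much finer than every $b_l$. Hence stage $l$ accepts a set of unrounded vectors in $B(0,r_0)$ of volume at least $cb_l^{D_l}=cN^{-1}\log^2N$. W.h.p.\ each stage ends within $N/k$ observations.

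Let $v_l$ be the projection of $y_1$ onto $\spn(y_2,\dots,y_l)^\perp$, so that $v_1=y_1$. At stage $l$, write $y_l=y_l'+a_le+z_l$ with $y'_l\in V$ and $z_l\perp V+\R e$. Then $r_0/2\le a_l\le r_0$ and $\|z_l\|\le b_l$, and
\[
v_l=v_{l-1}+t_l(y_l-y_l'),\qquad t_l=\frac{a_l\|v_{l-1}\|}{a_l^2+\|z_l\|^2}\asymp\|v_{l-1}\|,\qquad \|v_l\|\le\frac{2b_l}{r_0}\|v_{l-1}\| .
\]
The vectors $y_2,y_3,\dots$ have norms at most $r_0$ and Gram--Schmidt lengths at least $r_0/2$. So $y'_l$ has bounded coordinates in the basis $y_2,\dots,y_{l-1}$. For $j\ge2$, the final coefficient of $y_j$ is therefore
\[
u_j=t_j+O\Big(\sum_{l>j}t_l\Big)=t_j(1+O(b_j))>0 .
\]
Since $u_1=1$, normalizing $u$ does not increase the residual, which is at most $C\prod_lb_l=N^{-\gamma_0+o(1)}$. Undoing the rounding adds $O(N^{-d-1})$, which is smaller because $\gamma_0\le d$.

(b) The case $k=1$ is contained in (a). For $k\ge2$, let $z_1,\dots,z_k$ be the vertices of a regular simplex centered at $0$, with $\|z_j\|=r_0/2$. Put $\Omega=\prod_jB(z_j,\omega)$ for a small constant $\omega$. On $\Omega$, the projection of $0$ onto $\aff(y)$ lies in $\conv(y)$. The volume spanned by any $k-1$ of the $y_j$, and the volume on the right of (\ref{eq:vol}), are bounded above and below. Hence $\dist(0,\conv(y))$ is comparable to the distance of any one $y_j$ from the span of the others.

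Let $G=\{y\in\Omega:\dist(0,\conv(y))\le b\}$, with $b$ small. Each one-coordinate section of $G$ has probability at most $Cb^{D_k}$. If $\|y_j-z_j\|\le\omega/(2k)$ for all $j<k$, then the span of these points contains $-\sum_{j<k}y_j\in B(z_k,\omega/2)$. It follows that $G$ has probability at least $cb^{D_k}$.

Form $k$ groups of $\lfloor N/k\rfloor$ vectors, and let $Z$ count the tuples in $G$ with $j$th entry from group $j$. Disjoint tuples are independent. If two distinct tuples overlap, the second still has an entry that is independent of all the others. Consequently
\[
\E Z\ge cN^kb^{D_k},\qquad \Var Z\le\E Z\,(1+CN^{k-1}b^{D_k}).
\]
With $b=(N^{-k}\log N)^{1/D_k}$, Chebyshev's inequality gives $Z>0$ w.h.p. \qed

\subsection{Proof of Lemma~\ref{lem:kl}}

We use the transport and logarithmic Sobolev inequalities \citep{bakry,otto}. If $\nu\propto e^{-H}$ with $\nabla^2H\succeq\lambda I$, and $\mathcal W_2$ is the quadratic Wasserstein distance, then
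\[
\tfrac\lambda2\mathcal W_2^2(\mu,\nu)\le\KL(\mu\|\nu)\le\tfrac1{2\lambda}\E_\mu\|\nabla\log(\mu/\nu)\|^2 .
\]
Let $H_w=\|\theta\|^2/2-\sum_iw_i\gL_i$. Its Hessian has eigenvalues between $\lambda_w=1+\alpha W$ and $\bar\lambda_w=1+\beta W$. Put $g_w=\nabla H_w(\theta^*)=\theta^*-\sum_iw_i\xi_i$ and $Q_w=\E_{\pi_w}\|\theta-\theta^*\|^2$.

Integration by parts gives $\E_{\pi_w}\nabla H_w=0$ and $\E_{\pi_w}\langle\theta-x,\nabla H_w\rangle=d$ for every $x$. Use the first identity, then the second with $x=\E_{\pi_w}\theta$, then the second with $x=\theta^*$. We obtain
\begin{equation}\label{eq:three}
\|g_w\|\le\bar\lambda_w\sqrt{Q_w},\qquad d\le\bar\lambda_wQ_w,\qquad Q_w\le\frac{2d}{\lambda_w}+\frac{\|g_w\|^2}{\lambda_w^2}.
\end{equation}
Since $\|g_{\mathbf 1}\|=O_P(\sqrt n)$, we have $Q_{\mathbf 1}=O_P(1/n)$.

If $W<1$, then $Q_w\ge1/(1+\beta)$. If $W\ge1$, then $1/W\le\sqrt{(1+\beta)Q_w}$, and so $r(T)\le(\|g_w\|+\|\theta^*\|)/W\le C\sqrt{Q_w}$. In both cases
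\[
\min\{r(T)^2,1\}\le CQ_w\le C\big(Q_{\mathbf 1}+\mathcal W_2^2(\pi_w,\pi)\big).
\]
The transport inequality for $\pi$ now proves the bound involving the reverse divergence.

For the forward divergence $D=\KL(\pi\|\pi_w)$, note that the density of $\pi_w$ is at most the peak density of $\mathcal N(0,I/\bar\lambda_w)$. Also, the entropy of $\pi$ is at most that of $\mathcal N(0,Q_{\mathbf 1}I/d)$. These give $D\ge-\frac d2\log(eQ_{\mathbf 1}\bar\lambda_w/d)$, so $1/\lambda_w\le CQ_{\mathbf 1}e^{2D}$. The transport inequality for $\pi_w$ yields $\mathcal W_2^2\le CQ_{\mathbf 1}e^{3D}$, as required.

Finally, let $W=n$. Then $\nabla(H_w-H_{\mathbf 1})$ is $\beta n$-Lipschitz and equals $g_w-g_{\mathbf 1}$ at $\theta^*$. By the logarithmic Sobolev inequality and (\ref{eq:three}), each divergence is at most
\[
\frac{\|g_w-g_{\mathbf 1}\|^2+\beta^2n^2\max\{Q_w,Q_{\mathbf 1}\}}{\alpha n}\le C\Big(d+\frac{\|g_w\|^2+\|g_{\mathbf 1}\|^2}n\Big).
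\]
This proves the last claim. All the constants are polynomial in $d$ and $\|\theta^*\|$. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

We make the sample mean deterministic by resampling a block of data that the algorithm does not select. Take $k+1$ disjoint intervals of $\lfloor n/(k+1)\rfloor$ indices. The support misses at least one of them, so it suffices to fix one interval $J$ and work on the event $T\cap J=\emptyset$.

Let $h=n^{-d-2}$, let $[x]$ denote rounding to $h\mathbb Z^d$, and put
\[
\Sigma_1=\sum_{i\notin J}[X_i]\,\mathbf 1\{\|X_i\|\le n\},\qquad \Sigma_2=\Big[\sum_{i\in J}X_i\Big].
\]
W.h.p.\ $(\Sigma_1+\Sigma_2)/n$ is within $h\sqrt d$ of $\bar X$, and $\Sigma_1+\Sigma_2$ lies in $\Gamma=h\mathbb Z^d\cap B(n\theta^*,\sqrt n\log n)$. Moreover,
\[
|\Gamma|\le C(\sqrt n\log n/h)^d,\qquad p_{\max}:=\max_v\Pr(\Sigma_2=v)\le C(h/\sqrt n)^d .
\]

For $\nu\in\Gamma$, define an algorithm on the stream $(X_i)_{i\notin J}$. Its seed contains, for each grid point $v$, a sample of $(X_i)_{i\in J}$ conditioned on $\Sigma_2=v$. It computes and stores $\Sigma_1$ in one extra pass. It then simulates the original algorithm, filling $J$ with the sample for $v=\nu-\Sigma_1$. If the resulting support meets $J$, it outputs arbitrary indices. This uses $p+1$ passes and $s+O(\log n)$ bits.

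Fix $\varepsilon\in(0,1)$. By Lemma~\ref{lem:low} with $\xi=X-\nu/n$, the convex hull of this algorithm's output is within $2n^{-\gamma_\sigma-\varepsilon}$ of $\nu/n$ with probability at most $n^{-c}$, uniformly in $\nu$. Given $(X_i)_{i\notin J}$, the simulated run has the law of the original run conditioned on $\Sigma_1+\Sigma_2=\nu$. Therefore the original algorithm satisfies
\[
\Pr\big(\Sigma_1+\Sigma_2=\nu,\ T\cap J=\emptyset,\ \dist(\nu/n,\conv\{X_i\}_{i\in T})\le2n^{-\gamma_\sigma-\varepsilon}\big)\le p_{\max}\,n^{-c}.
\]
The sum over $\nu\in\Gamma$ is at most $C(\log n)^dn^{-c}\to0$. Since $\gamma_\sigma\le d$, we have $h\sqrt d\le n^{-\gamma_\sigma-\varepsilon}$ for large $n$, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (a) and the converse in (c) follow from Lemmas~\ref{lem:low} and~\ref{lem:kl}. The existence claim in (c) follows from Lemmas~\ref{lem:up}(b) and~\ref{lem:kl}.

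For (b), let $\mu_t=2/(\alpha(t+t_0))\le\alpha/(2\beta^2)$ and $a_t=\E\|\theta_t-\theta^*\|^2$. Assumption~\ref{as:model} gives the standard recursion
\[
a_{t+1}\le(1-2\alpha\mu_t+2\beta^2\mu_t^2)a_t+2\mu_t^2\E\|\xi\|^2\le\Big(1-\frac2{t+t_0}\Big)a_t+\frac C{(t+t_0)^2}.
\]
Thus $a_t=O(1/t)$, and $\|\hat\theta-\theta^*\|=O_P(n^{-1/2})$. To use $O(\log n)$ bits, project each iterate onto $[-n,n]^d$ and round it to $n^{-3}\mathbb Z^d$. Projection preserves the recursion for large $n$. The updates are nonexpansive, so the rounding errors total $O(n^{-2})$. The rest of the algorithm stores $\hat\theta$ and at most $k$ indices and bounded grid points.

Given $\hat\theta$, the remaining scores are i.i.d., and w.h.p.\ Lemma~\ref{lem:up}(a) applies to their law. Each differs from the corresponding $\xi_i$ by at most $\beta\|\hat\theta-\theta^*\|$. Hence $\|\sum_iw_i\xi_i\|/n\le n^{-\gamma_0+o(1)}+O_P(n^{-1/2})$, and Lemma~\ref{lem:kl} finishes the proof. \qed

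\subsection{Proof of Theorem~\ref{thm:gauss}}

Here $\pi_w=\mathcal N\big(\sum_iw_iX_i/(W+1),\,I/(W+1)\big)$. Put $\Delta=\sum_iw_i(\bar X-X_i)$, $t=(n-W)/(n+1)$ and $\rho=(n+1)/(W+1)$. Direct calculation gives
\[
f(w)=\frac{\|t\bar X+\Delta\|^2}{n+1}+\frac{dt^2}2,\qquad
\KL(\pi_w\|\pi)=\frac{\|(\rho-1)\bar X+\rho\Delta\|^2}{2(n+1)}+\frac d2(\rho-1-\log\rho).
\]
For given $W$, the minimum of $\|\Delta\|$ over weights on $T$ is $W\bar r(T)$. Taking $W=n$ shows that $F(T),K(T)\le n\bar r(T)^2$.

For the converse, assume $\|\bar X\|\le\sqrt n$, which holds w.h.p. If $f(w)\le(1-\varepsilon)d/2$, then $W\ge c_\varepsilon n$ and $\|\Delta\|^2\le Cnf(w)$. If $\KL(\pi_w\|\pi)\le1$, then $\rho\asymp1$ and $(\rho-1)^2\le C\KL(\pi_w\|\pi)$, so $W\ge cn$ and $\|\Delta\|^2\le Cn\KL(\pi_w\|\pi)$. Therefore
\begin{equation}\label{eq:FK}
F(T)\ge\min\{(1-\varepsilon)d/2,\ c_\varepsilon n\bar r(T)^2\},\qquad K(T)\ge\min\{1,\ cn\bar r(T)^2\}.
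\end{equation}

(a) Combine (\ref{eq:FK}) with Lemma~\ref{lem:mean} and $F(T)\le f(0)$. For $K(T)$ with $\gamma_\sigma<1/2$, use Theorem~\ref{thm:main}(a).

(b), (c) Let $N=\lfloor n/\log n\rfloor$. The vector $(X_i-\bar X)_{i\le N}$ is centered Gaussian. Its covariance differs from the identity only in $d$ eigenvalues, which equal $1-N/n$. Its law is thus within $o(1)$ in total variation of $N$ independent standard Gaussians, and Lemma~\ref{lem:up}(b) gives (c).

For (b), compute $\bar X$ to accuracy $n^{-d-3}$ in the first pass. In the second, run lines 3--9 of Algorithm~\ref{alg} on the first $N$ centered observations. The error in $\bar X$ changes a given rounded vector with probability $O(n^{-2})$, so w.h.p.\ it changes none. Apply Lemma~\ref{lem:up}(a).

(d) Up to a term free of $\theta$, $\gL_i(\theta)=\langle X_i,\theta\rangle-\|\theta\|^2/2$. For any weighting distribution and projection, the columns used by IHT are therefore a common affine function of the $X_i$. So the $i$th coordinate of the negative gradient has the form $\langle u,X_i\rangle+b$.

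Each thresholding step keeps at most $k$ of the largest entries of a gradient step from a $2k$-sparse vector, and the de-bias step adds no indices. A newly selected index must thus be among the top $3k$ for $\langle u,X_i\rangle$. If $u=0$, it lies in $[3k]$.

Fix a small $\varepsilon>0$, and let $x$ satisfy $\Pr(\mathcal N(0,1)>x)=n^{\varepsilon-1}$. By the $\varepsilon$-net theorem \citep{hw}, a sample of size $N$ w.h.p.\ meets every halfspace of probability at least $C\log N/N$. Applied to $3k$ disjoint groups, it shows that every open halfspace of probability $n^{\varepsilon-1}$ contains at least $3k$ observations. Hence every index ever selected lies in
\[
\mathcal K=[3k]\cup\{i:\|\xi_i\|\ge x\},\qquad \xi_i=X_i-\theta^* .
\]
Since $\Pr(\|\xi\|\ge x)=n^{\varepsilon-1+o(1)}$, w.h.p.\ $|\mathcal K|\le n^{2\varepsilon}$ and $n^{-\varepsilon}\le\|\xi_i\|\le n^\varepsilon$ on $\mathcal K$.

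The set $\mathcal K$ depends only on the norms, and the directions are independent and uniform. A uniform direction is within distance $z$ of a fixed proper subspace with probability at most $Cz$. Take $z=n^{-3k\varepsilon}$ and a union bound. W.h.p.\ every tuple of distinct indices from $\mathcal K$ has all $h_l\ge n^{-(3k+1)\varepsilon}$. By (\ref{eq:vol}), $r(T)\ge n^{-O(\varepsilon)}$. The same holds for $\bar r(T)$, because $\|\bar X-\theta^*\|=O_P(n^{-1/2})$. Lemma~\ref{lem:kl} and (\ref{eq:FK}) complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:grow}}

In Lemma~\ref{lem:kl}, the quantities $C$ and $\Xi$ are now $n^{o_P(1)}$. It remains to prove the three bounds on $r(T)$ for standard Gaussian $\xi_i$. Below, constants do not depend on $d$, and $D_l\asymp k\asymp d$.

\medskip\noindent\emph{Lower bound.} For linearly independent $y_1,\dots,y_k$, let $r_l=\dist(0,\aff(y_1,\dots,y_l))$. Put $\tilde r_l=\min\{r_l,1\}$, $\tilde r_0=1$ and $e_l=D_l\log(\tilde r_{l-1}/\tilde r_l)\ge0$. For a fresh $y_l$ with $l\ge2$, let $g$ be its coordinate in the direction of the point of $\aff(y_1,\dots,y_{l-1})$ nearest to $0$. Then $g\sim\mathcal N(0,1)$ and $h_l^2\sim\chi^2_{D_l}$ are independent, and
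\[
r_{l-1}^2/r_l^2=1+(g-r_{l-1})^2/h_l^2 .
\]
Considering $r_{l-1}\le1$ and $r_{l-1}>1$ separately gives $\tilde r_{l-1}^2/\tilde r_l^2\le1+(|g|+1)^2/h_l^2$. This also holds for $l=1$ with an auxiliary $g$.

Fix $\zeta\in(0,1/2)$. The density of $|g|+1$ is at most $C_\zeta$ times that of $\sqrt{1+\zeta}\,|g|$, and $1+(1+\zeta)x\le(1+x)^{1+\zeta}$. Since $h_l^2/(h_l^2+g^2)\sim\mathrm{Beta}(D_l/2,1/2)$,
\[
\E\exp((1-\zeta)e_l)\le C_\zeta\,\frac{\mathrm B(\zeta^2D_l/2,\,1/2)}{\mathrm B(D_l/2,\,1/2)}\le C'_\zeta .
\]
The prefactor in Theorem~\ref{thm:order}, with $\delta=1/n$, is at most $n^{k-a+a\sigma+o(k)}$. As before, w.h.p.\ (\ref{eq:suffix}) holds for all $a$, now with $C_1=4k$. Then (\ref{eq:abel}) gives $r(T)\ge\tilde r_k\ge n^{-\gamma_\sigma-O(\zeta)}$.

\medskip\noindent\emph{Greedy upper bound.} Let $\hat\theta$ be the mean of the first half of the data, to accuracy $1/n$. Center the next $N=\lfloor n/(d\log n)\rfloor$ observations at $\hat\theta$. Since $N\|\hat\theta-\theta^*\|^2=o_P(1)$, we may treat them as standard Gaussians at a cost $o(1)$ in total variation.

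Keep the first of them as $y_1$, rounded to accuracy $n^{-2}$, and put $b_l=(d^2\log n/N)^{1/D_l}$. At stage $l\ge2$, let $\Pi$ be the projection onto $\spn(q_2,\dots,q_{l-1})^\perp$, and let $v_{l-1}=\Pi y_1$. Stop if $v_{l-1}=0$. Accept the first $y_l$ such that $\sqrt{D_l}/2\le\|\Pi y_l\|\le n$ and the angle between $\Pi y_l$ and $-v_{l-1}$ is at most $\arcsin b_l$. Store $\Pi y_l$ rounded to accuracy $n^{-2}$, and let $q_l$ be the image of the stored vector under $\Pi$. This takes $n^{o(1)}$ bits.

The spherical cap has measure at least $cb_l^{D_l}/\sqrt d$, so w.h.p.\ every stage ends within $N/k$ observations. Put $z_l=-\langle v_{l-1},q_l\rangle/\|q_l\|$. The angle condition gives
\[
\|v_l\|\le(1+1/n)b_l\|v_{l-1}\|,\qquad z_l\ge\|v_l\|\sqrt{(\log n)/d},\qquad\sum_{j>l}z_j^2\le\|v_l\|^2 .
\]
In particular, $\|v_k\|\le n^{-\gamma_0+o(1)}$ w.h.p.

Replace the component $\Pi y_l$ of each $y_l$ by $q_l$, a change of at most $n^{-2}$. Then $v_k=y_1+\sum_{l\ge2}u_ly_l$, where
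\[
u_l\|q_l\|=z_l-\sum_{j>l}G_{lj}u_j,\qquad G_{lj}=\langle y_j,q_l\rangle/\|q_l\| .
\]
The algorithm never uses the $G_{lj}$ with $l<j$. They are therefore independent standard Gaussians, independent of $y_1$ and the $q_l$. The vector $u_{>l}$ depends only on rows after $l$, so w.h.p.\ every sum above has absolute value at most $2\sqrt{\log d}\,\|u_{>l}\|$.

Suppose that $0\le u_j\|q_j\|\le2z_j$ for all $j>l$. Then $\|u_{>l}\|\le C\|v_l\|/\sqrt d$. As $\log d=o(\log n)$, the sum has absolute value at most $z_l$, so the same bounds hold for $j=l$. By backward induction all weights are nonnegative, and $r(T)\le n^{-\gamma_0+o(1)}+n^{-1/2+o_P(1)}$.

\medskip\noindent\emph{The best support.} Form $k$ groups of $N=\lfloor n/k\rfloor$ points. Let $du$ be the uniform probability on unit vectors of $\R^k$ with coordinates in $[1/(2\sqrt k),2/\sqrt k]$. Such vectors have $\sum_ju_j\ge1$. For small $\varepsilon>0$, put $b=n^{-\gamma_1+\varepsilon}$ and
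\[
Z=\sum_{i_1,\dots,i_k}\int\mathbf 1\Big\{\Big\|\sum_ju_j\xi_{i_j}\Big\|\le b\Big\}\,du,
\]
where $i_j$ runs over group $j$. Then $\E Z=N^kq$, with $q=\Pr(\|\xi\|\le b)=b^dn^{o(d)}$. We bound $\E Z^2$ according to the number $j$ of indices that two tuples share. Pairs with $j=0$ contribute at most $(\E Z)^2$.

For $1\le j<k$, the two weighted sums are standard Gaussian vectors with correlation $0\le\varrho\le\min\{4j/k,\,1-1/(4k)\}$. Both lie in $B(0,b)$ with probability at most $q^2e^{b^2}(1-\varrho^2)^{-d/2}\le q^2k^{Cj}$. Here we use the first bound on $\varrho$ for $j\le k/8$ and the second otherwise. The fraction of such pairs is at most $(k/N)^j$, so together they contribute $o((\E Z)^2)$.

For $j=k$, the sum with weights $u'$ has conditional variance at least $\|u-u'\|^2/2$ in each coordinate, given the sum with weights $u$. Both lie in $B(0,b)$ with probability at most $q\min\{1,(Cb/\|u-u'\|)^d\}$. The support of $du$ contains a cap of radius $1/(2\sqrt k)$, so a ball of radius $x$ has measure at most $(k^Cx)^{k-1}$. Summing over dyadic radii bounds this contribution by $N^kq\,b^{k-1}n^{o(d)}$. Its ratio to $(\E Z)^2$ is $n^{-\varepsilon D_k+o(d)}\to0$.

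Thus $\Var Z=o((\E Z)^2)$. So $Z>0$ w.h.p., and some support has $r(T)\le b$. \qed

\end{document}
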